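\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bA}{\mathbb A}
\newcommand{\bB}{\mathbb B}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bG}{\mathbb G}
\newcommand{\T}{^{\intercal}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{LQG Risk-Sensitive Major-Minor Mean-Field Game Systems:\\ Universality of the Equilibrium Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear feedback equilibria of linear-quadratic-Gaussian (LQG) risk-sensitive mean-field games with a major agent are governed by coupled Riccati equations. We show that these equations are dynamically universal. Given any $C^1$ vector field on a closed manifold, we construct a game with constant coefficients, convex costs, additive noise and finitely many types of agents whose Riccati flow has a locally attracting copy of that manifold. On it, the flow follows the given field up to an arbitrarily small $C^1$ error and a constant change of speed. Each orbit yields finite-horizon equilibria for suitable terminal costs, as well as an equilibrium of the long-run average game. The conclusion persists for all nearby games, and it holds for exact Nash equilibria when every subpopulation is finite and sufficiently large. In particular, equilibria can be robustly chaotic. The effect is caused by risk sensitivity: with the same data and risk-neutral agents, the gains converge exponentially as the horizon grows. The construction also yields one fixed mean-field game in which the existence of a linear equilibrium on every horizon is an undecidable property of the rational terminal weights.
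\end{abstract}

\section{Introduction}

Exponential-of-integral costs have been the standard model of risk aversion in LQG control since \cite{Jacobson}. For a single agent, risk sensitivity adds one quadratic term to the Riccati equation and leaves its structure intact. The equation can still be solved by a matrix exponential.

Mean-field game (MFG) theory \cite{HMC,LL} describes large populations of individually negligible agents. Its major-minor version \cite{Huang} adds an agent whose influence, and whose noise, survive in the limit. Liu, Firoozi and Breton \cite{LFB} combined this model with exponential costs and reduced the search for linear equilibria to a system of coupled Riccati equations, called the consistency equations. They left its solvability open. They also noticed a difference from the risk-neutral case. There, only the first block row of a minor agent's Riccati matrix affects its behavior, whereas under risk sensitivity every block does. Thus a cost that an agent cannot influence still changes what the agent does.

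In this paper, we show that this difference allows the equilibrium gains to imitate an arbitrary dynamical system. The contributions are as follows.
\begin{itemize}
\item We prove that every homogeneous cubic vector field is exactly the leading term of the consistency equations on an attracting center manifold (Proposition~\ref{prop:cubic}). In the games that we use, the population enters the running cost of a minor agent only through terms which that agent cannot control.
\item We deduce that every flow on a closed manifold occurs as a local attractor of the consistency equations, up to a small $C^1$ error in the vector field and a constant change of speed (Theorem~\ref{thm:univ}). This holds on a neighborhood of games, for infinite and for large finite populations. Each orbit is an equilibrium of the long-run average game. Hence constant-coefficient LQG games can have robust equilibrium cycles and robust chaos, while their risk-neutral versions settle down exponentially.
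\item We prove that no algorithm decides whether the consistency equations are solvable on every horizon, even if everything except the terminal weights is fixed (Theorem~\ref{thm:undec}). So the solvability question of \cite{LFB} admits no effective necessary and sufficient condition covering all horizons.
\end{itemize}
Our games have many types of minor agents, the terminal weights are chosen near a particular stationary solution, and the resulting motions are slow and of small amplitude. Equilibrium strategies are linear, as in \cite{LFB}, but deviations are arbitrary.

Section~\ref{sec:lit} discusses related work. Sections~\ref{sec:single} and~\ref{sec:game} treat the single-agent problem and set up the game. Section~\ref{sec:univ} proves universality, Section~\ref{sec:undec} addresses solvability, and Section~\ref{sec:concl} concludes.

\section{Literature Review}\label{sec:lit}

\subsection{Risk-Sensitive and Major-Minor Mean-Field Game Systems}

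Risk-sensitive MFGs were formulated in \cite{TZB} and studied in the LQG setting in \cite{MB}. The variational method of \cite{FJC} was adapted to exponential costs with a major agent in \cite{LFB}, and with common noise in \cite{RF}. Rescaled Riccati equations connect finite and infinite populations in \cite{HZ,MH} and, for exponential costs, in \cite{WH}. Our reduction of the finite-population game is a version of that idea. For risk-sensitive graphon games, \cite{CH} proves solvability under contraction or monotonicity conditions.

\subsection{Long-Horizon Behavior and Universality}

Without a major agent, risk-neutral LQ MFGs lead to a nonsymmetric Riccati equation \cite{BSYY,HZ}. With constant coefficients, such an equation is a linear flow on a Grassmannian, and its recurrent motions are at most quasi-periodic \cite{Shayman}. Oscillating solutions are known for nonlinear, non-monotone MFGs \cite{Cirant}. For discrete-time LQ games with finitely many players, \cite{SHK} relates cycles of the Riccati recursion to periodic equilibria and finds such cycles numerically, and \cite{SHNK} shows that the open-loop recursion need not converge. The chaos studied in \cite{MS} concerns risk-sensitive learning dynamics. We are not aware of an earlier universality theorem for equilibria of LQG MFGs.

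Our result is in the spirit of the theorem of \cite{BM} on optimal growth and of the universality questions in \cite{Tao}. Realizing vector fields on center manifolds is a method developed for parabolic equations; see \cite{Polacik}. Undecidability is known for general polynomial differential equations, both for blow-up \cite{GBC} and for stability \cite{Korda,SLL}. A lifting of homogeneous fields to cubic ones, as in Lemma~\ref{lem:lift}, is used in \cite{SLL}, and the trigonometric test for integers in Lemma~\ref{lem:search} goes back to \cite{Richardson}. The main task here is to obtain arbitrary dynamics within the rigid form of the consistency equations, with positive semidefinite weights.

\section{LQG Risk-Sensitive Optimal Control Problems}\label{sec:single}

We write $Q[x]=\langle Qx,x\rangle$. The letter $c$ denotes positive constants that may change from line to line. Consider
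\begin{gather*}
dX_t=(\bA(t)X_t+\bB u_t)\,dt+\Sigma\,dW_t,\qquad S=\Sigma\Sigma\T,\\
J(u)=\E\, e^{\delta\Lambda_T(u)},\qquad \Lambda_T(u)=\Lambda^\circ_T(u)+\tfrac12\bG[X_T],\qquad
\Lambda^\circ_T(u)=\tfrac12\int_0^T\big(\bQ[X_t]+|u_t|^2\big)dt .
\end{gather*}
Here $X_0$ is deterministic, $\bA$ is continuous and $\bQ,\bG\ge0$. Controls are progressively measurable and square integrable on finite horizons. Multiplying $X$, $u$ and $\Sigma$ by $\sqrt\delta$ reduces any $\delta>0$ to $\delta=1$, which we assume unless stated otherwise. The Riccati equation is
\begin{equation}\label{eq:ric}
-\dot\Pi=\Pi\bA+\bA\T\Pi+\Pi(S-\bB\bB\T)\Pi+\bQ .
\end{equation}
Part (i) of the next lemma is classical \cite{Jacobson,Duncan}. We prove it by the change of measure of \cite{LFB}, in a form that covers unbounded controls.

\begin{lemma}\label{lem:verif}
Let $u^*=-\bB\T\Pi X$.
\begin{itemize}
\item[(i)] If $\Pi$ solves \eqref{eq:ric} on $[0,T]$ with $\Pi(T)=\bG$, then $u^*$ is the unique minimizer of $J$, and
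\[\log J(u^*)=C_T:=\tfrac12\Pi(0)[X_0]+\tfrac12\int_0^T\tr(S\Pi)\,dt .\]
\item[(ii)] Let $\Pi\ge0$ be a bounded solution on $[0,\infty)$. If $\bA$ and $\bA+(S-\bB\bB\T)\Pi$ are uniformly exponentially stable, then $u^*$ minimizes $\limsup_{T\to\infty}T^{-1}\log\E\,e^{\Lambda^\circ_T(u)}$, and the minimum is finite.
\end{itemize}
\end{lemma}

\begin{proof}
Let $X^*$ be the state under $u^*$ and let $\gamma=\Sigma\T\Pi X^*$. It\^o's formula gives
\[\Lambda_T(u^*)=C_T+\int_0^T\gamma\T dW-\tfrac12\int_0^T|\gamma|^2dt .\]
Since $\gamma$ is Gaussian, Novikov's condition holds on short intervals. Hence $d\widehat{\mathbb P}=e^{\Lambda_T(u^*)-C_T}d\mathbb P$ is a probability measure, with Brownian motion $\widehat W=W-\int\gamma\,dt$. Under $\widehat{\mathbb P}$, the process $X^*$ solves a linear equation with matrix $\bA+(S-\bB\bB\T)\Pi$. In particular, $\widehat{\mathbb P}$ has finite entropy relative to $\mathbb P$.

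Let $u$ satisfy $\E\,e^{\Lambda_T^\circ(u)}<\infty$. The entropy inequality gives $\widehat\E\int_0^T|u|^2dt<\infty$. Put $h=u-u^*$ and $\chi=X-X^*$. Then $\dot\chi=\bA\chi+\bB h$ and
$d(\Pi X^*)=-(\bA\T\Pi X^*+\bQ X^*)dt+\Pi\Sigma\,d\widehat W$. Integration by parts yields
\begin{equation}\label{eq:diff}
\Lambda_T(u)-\Lambda_T(u^*)=\int_0^T\chi\T\Pi\Sigma\,d\widehat W+\tfrac12\int_0^T\big(|h|^2+\bQ[\chi]\big)dt+\tfrac12\bG[\chi_T].
\end{equation}
The stochastic integral has zero mean under $\widehat{\mathbb P}$. By Jensen's inequality, $\log J(u)\ge C_T+\frac12\widehat\E\int_0^T|h|^2dt$, which proves (i).

For (ii), take $\bG=\Pi(T)$. Then $\log\E\,e^{\Lambda_T^\circ(u^*)}\le C_T$, while \eqref{eq:diff} and Jensen's inequality give
\[\log\E\,e^{\Lambda_T^\circ(u)}\ge C_T+\widehat\E\Big[\tfrac12\int_0^T|h|^2dt-\langle\Pi(T)X^*_T,\chi_T\rangle-\tfrac12\Pi(T)[X^*_T]\Big].\]
By stability, $|\chi_T|^2\le c\int_0^T|h|^2dt$ and $\widehat\E|X_T^*|^2\le c$, uniformly in $T$. So the right side is at least $C_T-c$.
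\end{proof}

\section{Major-Minor LQG Risk-Sensitive Mean-Field Game Systems}\label{sec:game}

\subsection{Finite-Population Model}

There is one major agent, indexed by $0$, and there are $N_k\ge2$ minor agents of each type $k=1,\dots,K$. Let $\bar x=(\bar x^1,\dots,\bar x^K)$ collect the average states of the types. The major agent and a minor agent $i$ of type $k$ obey
\begin{align*}
dx^0_t&=(A_0x^0_t+F_0\bar x_t+B_0u^0_t)\,dt+\sigma_0\,dw^0_t,\\
dx^i_t&=(A_kx^i_t+F_k\bar x_t+G_kx^0_t+B_ku^i_t)\,dt+\sigma_k\,dw^i_t,
\end{align*}
with constant coefficients and independent Brownian motions. Their extended states are $X^0=(x^0,\bar x)$ and $X^i=(x^i,x^0,\bar x)$. Each agent has the cost of Section~\ref{sec:single} in its extended state, with weights $\bQ_k,\bG_k$, $k=0,\dots,K$.

\begin{assumption}\label{ass}
$\bQ_k\ge0$ and $\bG_k\ge0$ for $k=0,\dots,K$.
\end{assumption}

This assumption is in force throughout. We call $\mathfrak G=(A,F,G,B,\sigma,\bQ)$ a \emph{system} and $\bG=(\bG_0,\dots,\bG_K)$ the \emph{terminal weights}.

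\subsection{Infinite-Population Model}

In the limiting model, $\bar x^k$ is the conditional mean state of type $k$ given $w^0$, and no single minor agent affects it. Suppose that agents use the laws $u^0=-\Theta_0(t)X^0$ and $u^i=-\Theta_k(t)X^i$, with $\Theta_k=[\Theta_{k,1}\ \Theta_{k,2}\ \Theta_{k,3}]$. Then $d\bar x=(\bar A\bar x+\bar Gx^0)dt$, where $\bar A$ and $\bar G$ have block rows
\[\bar A_k=(A_k-B_k\Theta_{k,1})\mathbf e_k+F_k-B_k\Theta_{k,3},\qquad \bar G_k=G_k-B_k\Theta_{k,2},\]
and $\mathbf e_k$ selects $\bar x^k$. An agent who deviates while the others keep their laws faces the problem of Section~\ref{sec:single}, with
\[\bA_0=\begin{bmatrix}A_0&F_0\\ \bar G&\bar A\end{bmatrix},\qquad
\bA_k=\begin{bmatrix}A_k&[G_k\ \ F_k]\\0&\bA_0-\bB_0\Theta_0\end{bmatrix}\quad(k\ge1),\]
and with $\bB_k=[B_k\T\ \ 0]\T$ and $S_k=\diag(\sigma_k\sigma_k\T,0)$ for $k\ge0$.

The same holds in a finite population after three changes. A deviating minor agent adds $N_k^{-1}B_k(u^i+\Theta_kX^i)$ to the drift of $\bar x^k$. Let $\widetilde\bB_k$ contain $B_k$ in the rows of $\bar x^k$ and zeros elsewhere. Then, for $k\ge1$, $\bB_k$ becomes $\bB_k+\widetilde\bB_k/N_k$ and $\bA_k$ becomes $\bA_k+\widetilde\bB_k\Theta_k/N_k$. Finally, the noise in the averages adds to every $S_k$ a term linear in $(1/N_1,\dots,1/N_K)$.

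\subsection{Nash Equilibria}

In either model, a \emph{linear equilibrium} on $[0,T]$ is a family of continuous gains $\Theta_0,\dots,\Theta_K$ such that, from every initial time and extended state, each agent's law has finite cost and is optimal among all controls. A \emph{long-run equilibrium} is defined in the same way on $[0,\infty)$, with the criterion of Lemma~\ref{lem:verif}(ii).

From now on, $\tau=T-t$ and a prime denotes $d/d\tau$. The \emph{consistency equations} are
\begin{equation}\label{eq:cons}
\Pi_k'=\Pi_k\bA_k+\bA_k\T\Pi_k+\Pi_k(\delta S_k-\bB_k\bB_k\T)\Pi_k+\bQ_k,\qquad \Theta_k=\bB_k\T\Pi_k,\qquad k=0,\dots,K,
\end{equation}
with $\Pi(0)=\bG$. We display $\delta$ because $\delta=0$ gives the risk-neutral equations. This is an autonomous system on the space $\mc P$ of tuples of symmetric matrices. Its right side is polynomial in $\Pi$, in $\mathfrak G$ and in the numbers $1/N_k$. The infinite population corresponds to $1/N_k=0$.

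\begin{proposition}\label{prop:nash}
A linear equilibrium on $[0,T]$ exists if and only if \eqref{eq:cons} has a solution on $[0,T]$. It is then unique, with $\Theta_k(t)=\bB_k\T\Pi_k(T-t)$.
\end{proposition}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:verif}(i). Conversely, fix a linear equilibrium and an agent. Its cost from $(t,X)$ is $\E\exp(\frac12\|a+L_t\dot W\|^2)$. Here $a$ belongs to a Hilbert space and is linear in $X$, and $L_t$ is the Hilbert--Schmidt operator that maps the noise on $[t,T]$ to the weighted states and controls. Diagonalizing $L_tL_t^*$ shows that
\begin{equation}\label{eq:gauss}
\text{the cost is finite}\iff\|L_t\|<1,
\end{equation}
and that its logarithm is then $\frac12\langle a,(I-L_tL_t^*)^{-1}a\rangle$ plus a constant. Since $\|L_t\|\le\|L_0\|<1$, this quadratic form in $X$ is bounded uniformly in $t$. By Lemma~\ref{lem:verif}(i), the solution of the agent's equation \eqref{eq:ric} represents this form as long as it exists. It is therefore bounded and extends to $[0,T]$. Uniqueness of the minimizer gives $\Theta_k=\bB_k\T\Pi_k$, so \eqref{eq:cons} holds.
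\end{proof}

We record one reduction for the infinite population. Call a coordinate $\omega$ of the extended state \emph{idle} if $d\omega=-\lambda\omega\,dt$, for a fixed $\lambda$. Use the subscript $I$ for idle coordinates and $C$ for the others, and call $\Pi_{CC}$ the \emph{core}. With $\mathbb D=(\delta S-\bB\bB\T)_{CC}$, equation \eqref{eq:cons} gives a closed system for the cores, together with
\begin{equation}\label{eq:idle}
\begin{aligned}
\Pi_{CI}'&=(\bA_{CC}+\mathbb D\Pi_{CC})\T\Pi_{CI}+\Pi_{CC}\bA_{CI}-\lambda\Pi_{CI}+\bQ_{CI},\\
\Pi_{II}'&=-2\lambda\Pi_{II}+\text{terms free of the $II$ blocks}.
\end{aligned}
\end{equation}
Since $\bA_{CI}$ is affine in the $CI$ blocks, these equations are successively linear. Hence the full solution exists exactly as long as the cores do.

\begin{remark}[Relation to the model of \cite{LFB}]
In \cite{LFB}, all states have the same dimension. The costs penalize $x^0-H_0x^{(N)}$ and $x^i-H_kx^0-\widehat H_kx^{(N)}$, where $x^{(N)}$ is the overall average. Any system with $F=G=0$, including those built below, can be put in this form. Give the common state space one slot per type, one for the major agent, and a spare slot of the size of $(x^0,\bar x)$. Let each agent be idle outside its own slot. Choose the $H$ matrices to copy $\bar x$, and for minor agents also $x^0$, into the spare slot. Arbitrary positive semidefinite weights are then available. By \eqref{eq:idle}, the core equations and the interval of existence are unchanged.
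\end{remark}

\section{Universality of the Consistency Equations}\label{sec:univ}

\subsection{Realization of Cubic Vector Fields}

We use the following family $\mathfrak G_\varepsilon$ of infinite-population systems. The major agent is scalar, with $B_0=0$ and $\bQ_0=0$. Each minor agent has state $x=(x_1,x_2)\in\R^2$, and
\begin{equation}\label{eq:model}
dx^0=(-2+\varepsilon)x^0dt+dw^0,\qquad dx_1=(-x_1+u)\,dt,\qquad dx_2=-7x_2\,dt+dw .
\end{equation}
Let $\mu=(\bar x_1^1,\dots,\bar x_1^K)\in\R^K$. The running weight of type $k$ is
\begin{equation}\label{eq:weight}
\bQ_k[X]=15x_1^2+48x_1x_2+49x_2^2+(3-2\varepsilon)(x^0)^2-88\,x_2(E\mu)_k+\Omega_k[\mu],
\end{equation}
where the $K\times K$ matrices $E$ and $\Omega_k$ will be chosen. The agent cannot influence any term that involves $x^0$ or $\mu$. The means $\bar x_2^k$ are idle with $\lambda=7$, so the core coordinates are $(x,x^0,\mu)$. Since $B_0=0$, the cores of the minor agents satisfy a closed system.

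\begin{proposition}\label{prop:cubic}
Let $C$ be a homogeneous cubic vector field on $\R^d$ and let $K=2d^2$. There are $E$ and $\Omega_k$ such that, for small $|\varepsilon|$, Assumption~\ref{ass} holds for the weights \eqref{eq:weight}, and \eqref{eq:cons} has a stationary point $\Pi^*$, independent of $\varepsilon$, with positive definite minor cores. The deviation $p$ of these cores from $\Pi^*$ satisfies
\[p'=\mc L_\varepsilon p+\mc B(p,p),\]
with $\mc B$ symmetric and bilinear. Moreover, there are linear maps $\iota,\ell$ with $\ell\iota=I_d$, and a quadratic map $\iota_2$ with values in $\ker\ell$, such that:
\begin{itemize}
\item[(i)] $\mc L_0\iota=0$, $\ell\mc L_\varepsilon=\varepsilon\ell$, and $\mc L_0$ is Hurwitz on $\ker\ell$;
\item[(ii)] $\mc L_0\iota_2(\xi)+\mc B(\iota\xi,\iota\xi)=0$ and $2\ell\mc B(\iota\xi,\iota_2(\xi))=C(\xi)$;
\item[(iii)] the other entries of $\Pi$ add only eigenvalues with negative real part to the linearization.
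\end{itemize}
If $C$ has rational coefficients, then so do all these objects at $\varepsilon=0$.
\end{proposition}

\begin{proof}
\emph{Step 1: block equations.} In the coordinates $(x,x^0,\mu)$, write the core of $\Pi_k$ as
\[\begin{bmatrix}P_k&y_k&\Gamma_k\\ y_k\T&1+\alpha_k&v_k\T\\ \Gamma_k\T&v_k&M_k\end{bmatrix}.\]
For $j=1,2$, let $y^j\in\R^K$ collect the $j$th entries of the $y_k$, and let $\Gamma^j\in\R^{K\times K}$ collect the $j$th rows of the $\Gamma_k$. Restricted to $\mu$, the mean-field coefficients are
\[\bar A=-I-\diag(P_{l,11})_l-\Gamma^1,\qquad \bar G=-y^1 .\]
Put $A=\diag(-1,-7)$, $D=\diag(-1,1)$ and $Q=\left[\begin{smallmatrix}15&24\\24&49\end{smallmatrix}\right]>0$. Let $E_k$ be the $k$th row of $E$. Then \eqref{eq:cons} reads
\begin{align}
P_k'&=P_kA+AP_k+P_kDP_k+y_ky_k\T+Q,\label{eq:P}\\
\Gamma_k'&=(A+P_kD)\Gamma_k+\Gamma_k\bar A+y_kv_k\T-44\,(0,1)\T E_k,\label{eq:Gam}\\
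M_k'&=M_k\bar A+\bar A\T M_k+\Gamma_k\T D\Gamma_k+v_kv_k\T+\Omega_k,\label{eq:M}\\
\alpha_k'&=(2\varepsilon-2)\alpha_k+\alpha_k^2-2v_k\T y^1+y_k\T Dy_k,\label{eq:al}\\
y_k'&=(A+P_kD)y_k-\Gamma_ky^1+(\varepsilon-1+\alpha_k)y_k,\label{eq:y}\\
v_k'&=\bar A\T v_k-M_ky^1+\Gamma_k\T Dy_k+(\varepsilon-1+\alpha_k)v_k.\label{eq:v}
\end{align}

\emph{Step 2: a stationary point.} Let $E=UV\T$, where $U,V\in\R^{K\times d}$ and $V\T U=I_d$, so that $E^2=E$. Set $y=v=\alpha=0$ and
\[P_k^*=\begin{bmatrix}4&3\\3&4\end{bmatrix},\qquad \Gamma^{*1}=-3E,\qquad \Gamma^{*2}=-7E .\]
Then
\[\widehat A:=A+P_k^*D=\begin{bmatrix}-5&3\\-3&-3\end{bmatrix},\qquad \bar A^*=-5I+3E,\qquad E\bar A^*=\bar A^*E=-2E .\]
The right side of \eqref{eq:P} vanishes, because $P_k^*DP_k^*=\diag(-7,7)$. The two rows of \eqref{eq:Gam} are $(15-21+6)E_k=0$ and $(9+21+14-44)E_k=0$. We leave the symmetric matrices $M_k^*$ free and make \eqref{eq:M} stationary by setting
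\begin{equation}\label{eq:Om}
\Omega_k=-M_k^*\bar A^*-(\bar A^*)\T M_k^*-40E_k\T E_k .
\end{equation}

\emph{Step 3: the spectrum.} Define $\mc T$ on $(\R^2)^K$ by $(\mc Ty)_k=\widehat Ay_k-\Gamma_k^*y^1$. In the variables $(y^1,y^2)$,
\[\mc T=\begin{bmatrix}-5I+3E&3I\\-3I+7E&-3I\end{bmatrix}.\]
Over $\ker E$, this acts as the Hurwitz matrix $\widehat A$. Over the range of $E$, it acts as $\left[\begin{smallmatrix}-2&3\\4&-3\end{smallmatrix}\right]$, with eigenvalues $1$ and $-6$. The eigenvalue $1$ has right eigenvector $\mathbf 1=(1,1)\T$ and left eigenvector $(4,3)$. Therefore
\[\ell(y)=\tfrac17V\T(4y^1+3y^2)\]
satisfies $\ell\mc T=\ell$. We let $\ell$ act on $p$ through its $y$ component.

The linearization splits into the groups $(P,\Gamma,M,\alpha)$ and $(y,v)$, and it is triangular in each. In the first group, the diagonal blocks are
\[P\mapsto\widehat AP+P\widehat A\T,\qquad \Gamma\mapsto\mc T\Gamma+\Gamma\bar A^*,\qquad M\mapsto M\bar A^*+(\bar A^*)\T M,\qquad 2\varepsilon-2 .\]
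They are all Hurwitz, since $\bar A^*$ has eigenvalues $-2$ and $-5$. In the second group, they are $\mc T+\varepsilon-1$ and $(\bar A^*)\T+\varepsilon-1$. So $0$ is a semisimple eigenvalue of $\mc L_0$ of multiplicity $d$. We define $\iota\xi$ as the kernel element with $y_k=\eta_k\mathbf 1$, where $\eta=U\xi$. This proves (i).

On each column of the $CI$ blocks, the linear part of \eqref{eq:idle} is triangular, with diagonal blocks $\mc T-7$, $\varepsilon-8$ and $(\bar A^*)\T-7$. On the $II$ blocks it is $-14$. Thus the stationary core extends uniquely to the idle entries. The extension has zero entries between $x^0$ and the idle coordinates, and it does not depend on $\varepsilon$. We take $\Pi_0^*=0$, at which the linearization is the Lyapunov operator of the Hurwitz matrix $\bA_0$. This proves (iii).

\emph{Step 4: the cubic term.} Let $v_k$ be the component of $\iota\xi$, and put $\omega_k=v_k\T\eta$. Multiply the linear part of \eqref{eq:v} by $\eta\T$. Since $\bar A^*\eta=-2\eta$ and $\Gamma_k^*\eta=-\eta_k(3,7)\T$, we obtain
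\[-3\omega_k-M_k^*[\eta]-4\eta_k^2=0 .\]
The vector $\mc B(\iota\xi,\iota\xi)$ lies in the first group of variables, where $\mc L_0$ is invertible. The first identity in (ii) therefore defines $\iota_2(\xi)=(\tilde P,\tilde\Gamma,\tilde M,\tilde\alpha)$ in that group.

From \eqref{eq:P}, $\tilde P_k=\eta_k^2P^\circ$, where $\widehat AP^\circ+P^\circ\widehat A\T+\mathbf 1\mathbf 1\T=0$. From \eqref{eq:al} and $\mathbf 1\T D\mathbf 1=0$, we get $\tilde\alpha_k=-\omega_k$. Applying the equation for $\tilde\Gamma$ to $\eta$ gives
\[(\mc T-2)\tilde\Gamma\eta+\big(\tilde P_kD\Gamma_k^*\eta-\Gamma_k^*\diag(\tilde P_{l,11})_l\,\eta+\eta_k\omega_k\mathbf 1\big)_k=0 .\]
Take products in $\R^K$ componentwise. The two terms containing $\tilde P$ are fixed vectors of $\R^2$ multiplied by $\eta_k^3$ and $(E\eta^3)_k$, respectively. Since $V\T E=V\T$, applying $\ell$ yields
\[\ell(\tilde\Gamma\eta)=V\T(\eta\omega)+c_1V\T\eta^3,\]
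where $c_1$ is an absolute rational constant. By \eqref{eq:y}, for another such constant $c_0$,
\begin{equation}\label{eq:cubic}
2\ell\mc B(\iota\xi,\iota_2(\xi))=\ell\big(\tilde P_kDy_k-\tilde\Gamma_k\eta+\tilde\alpha_ky_k\big)_k
=\sum_kV_k\,\eta_k\Big(\tfrac23M_k^*[\eta]+c_0\eta_k^2\Big).
\end{equation}
Here $U_k,V_k\in\R^d$ denote the transposed rows of $U,V$, so that $\eta_k=U_k\T\xi$.

\emph{Step 5: choice of the parameters.} Index the types by $k=(i,j,\pm)$ with $1\le i,j\le d$. Put $\theta_{ij}=2$ if $i=j$ and $\theta_{ij}=1$ otherwise, and let
\[U_{ij\pm}=e_j,\qquad V_{ij+}=\theta_{ij}e_i,\qquad V_{ij-}=-e_i .\]
Then $V\T U=\sum_kV_kU_k\T=I_d$. Write $C_i(\xi)=\sum_j\xi_jg_{ij}(\xi)$ with quadratic forms $g_{ij}$. Since $U$ is injective, we can choose $M_k^*$ so that the bracket in \eqref{eq:cubic} equals $0$ for $k=(i,j,+)$ and $-g_{ij}(\xi)$ for $k=(i,j,-)$. This gives (ii).

It remains to obtain positivity. The matrix $M^\sharp=E\T E+(I-E)\T(I-E)$ is positive definite, and
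\[-M^\sharp\bar A^*-(\bar A^*)\T M^\sharp=4E\T E+10(I-E)\T(I-E)>0 .\]
Add $LM^\sharp$ to $M^*_{ij+}$ and $L\theta_{ij}M^\sharp$ to $M^*_{ij-}$. The two additions cancel in \eqref{eq:cubic}. For a large integer $L$, \eqref{eq:Om} and Schur complements show that the cores of $\Pi_k^*$ and $\bQ_k$ are positive definite. Every operation used is rational.
\end{proof}

The risk-neutral equations of the same system behave simply.

\begin{lemma}\label{lem:neutral}
For $\mathfrak G_0$ and $\delta=0$, the solution of \eqref{eq:cons} starting at $\Pi^*$ converges to a stationary point with Hurwitz linearization. At this point, every minor agent plays $u=-3x_1-\frac{24}{11}x_2$.
\end{lemma}

\begin{proof}
For $\delta=0$, the gains of the minor agents satisfy the closed system
\[\Theta_k'=\Theta_k(\bA_k-\bB_k\Theta_k)-\Theta_k+(15,24,0,\dots,0).\]
Thus $P_{11}'=15-2P_{11}-P_{11}^2$, so $P_{11}$ decreases from $4$ to $3$. Next, $P_{12}'=24-(8+P_{11})P_{12}$, so $P_{12}\to24/11$. We have $y^1=0$ and $\Gamma^1=\gamma E$, where $\gamma'=-\gamma(2+2P_{11}+\gamma)$ and $\gamma(0)=-3$. Hence $\gamma\to0$. The gains on the idle coordinates solve a linear equation whose matrix tends to $-11I$ and whose forcing tends to zero.

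At the limit, $\bA_k^c=\bA_k-\bB_k\Theta_k$ is Hurwitz. The gain on $\mu$ vanishes there, so the linearized gain equation is $\tilde\Theta_k'=\tilde\Theta_k(\bA_k^c-4I)$, which is stable. Given the gains, each $\Pi_k$ solves a linear Lyapunov equation with matrix $\bA^c_k$. The claim follows.
\end{proof}

\begin{remark}[Role of risk sensitivity and of the major agent]
The free matrices $M_k^*$ describe a cost that the agent cannot control. They reach the gains only through the term $\delta\Pi_kS_k\Pi_k$ in the direction of the major agent's noise. In any infinite-population system with $B_0=0$ and $\delta\sigma_0\sigma_0\T=0$, that route is closed. The blocks $\Pi_{k,11}$ then solve their own Riccati equations, and the remaining gains come from a single nonsymmetric Riccati equation, which is a quotient of a linear system. So the mechanism needs both features that were combined in \cite{LFB}.
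\end{remark}

\subsection{Realization of Flows}

A homogeneous cubic field $C$ induces the \emph{angular field} $C(\hat\xi)-\langle C(\hat\xi),\hat\xi\rangle\hat\xi$ on the unit sphere.

\begin{lemma}\label{lem:lift}
Let $m\ge3$ be odd, and let $h$ be a homogeneous polynomial field of degree $2m+1$ on $\R^n$ with $\langle h(Y),Y\rangle=0$. Let $d=n^m$, and let $\mc V\subset\mathbb S^{d-1}$ be the image of $\mathbb S^{n-1}$ under the embedding $Y\mapsto Y^{\otimes m}$. For every $\kappa>0$ there is a homogeneous cubic field $C_0$ on $\R^d$ such that:
\begin{itemize}
\item[(i)] on $\mc V$, $C_0$ is the push-forward of $h$;
\item[(ii)] near $\mc V$, the spherical distance $\varrho$ to $\mc V$ satisfies $\dot\varrho\le-(\kappa+1)\varrho$ along the angular field of $C_0$.
\end{itemize}
If $h$ has rational coefficients, $C_0$ can be chosen with rational coefficients.
\end{lemma}

\begin{proof}
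The derivative of $Y^{\otimes m}$ along $h$ is homogeneous of degree $3m$. It therefore equals $C_1(Y^{\otimes m})$ for some cubic field $C_1$. Let $\Phi(\xi)=|\xi\otimes\xi-\mathrm{Sym}(\xi\otimes\xi)|^2$, where $\mathrm{Sym}$ averages over all permutations of the $2m$ indices. This quartic form vanishes on $\mc V$.

Its Hessian at $\xi=Y^{\otimes m}$ vanishes in a direction $\zeta$ only if $\xi\otimes\zeta+\zeta\otimes\xi$ is symmetric. By orthogonal invariance, take $Y=e_1$. The entry of this tensor at $((1,\dots,1),b)$ is $\zeta_b$ for $b\ne(1,\dots,1)$. If $b$ has at least two indices different from $1$, moving one of them to the first half shows that $\zeta_b=0$. If it has exactly one, then $\zeta_b$ does not depend on its position. Hence $\zeta$ is tangent to the cone over $\mc V$.

So, within the sphere, the Hessian is positive definite in the directions normal to $\mc V$, and $\langle\nabla\Phi,\nabla\varrho\rangle\ge c\varrho$ near $\mc V$. The angular field of $C_1$ is tangent to $\mc V$, so it changes $\varrho$ at a rate $O(\varrho)$. Take $C_0=C_1-L\nabla\Phi$ for a large integer $L$.
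\end{proof}

We use two standard results. Call a closed invariant $C^1$ manifold \emph{normally attracting} if, for some time $t>0$ and at each of its points, the derivative of the time-$t$ map on the normal quotient has norm less than both $1$ and its smallest stretching factor on the tangent space. If this condition holds on an invariant subbundle of the normal quotient and on the corresponding quotient, then it holds on the whole, because the derivative is block triangular.
\begin{itemize}
\item \emph{Persistence} \cite{Fenichel,HPS}. A normally attracting manifold attracts a neighborhood exponentially. Every $C^1$-close vector field has a $C^1$-close normally attracting manifold.
\item \emph{Center manifolds} \cite{Carr}. Near a stationary point, a smooth field has a locally invariant manifold of any prescribed finite smoothness, tangent to the center subspace and containing all nearby stationary points. Parameters may be included as variables.
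\end{itemize}

\begin{theorem}[Universality]\label{thm:univ}
Let $f$ be a $C^1$ vector field on a closed smooth manifold $\mc M$, and let $\mc U$ be a $C^1$ neighborhood of $f$. There are a system of the form \eqref{eq:model}--\eqref{eq:weight}, a neighborhood $\mc O$ of it among all systems of the same dimensions, and constants $\beta>0$ and $N_*$, with the following property. Take any system in $\mc O$, with an infinite population or with $\min_kN_k\ge N_*$. Then there are a field $\tilde f\in\mc U$, with flow $\varphi$, and a $C^1$ embedding $j:\mc M\to\mc P$ such that:
\begin{itemize}
\item[(i)] The solution of \eqref{eq:cons} starting at $j(a)$ is $j(\varphi_{\beta\tau}a)$. The set $j(\mc M)$ consists of positive semidefinite tuples and attracts a neighborhood exponentially. The mean-field coefficient $\bar G$, as a function of $a\in\mc M$, is also an embedding.
\item[(ii)] For all terminal weights in that neighborhood, there is a unique linear equilibrium on every horizon $T$. For $\bG=j(a)$, its gains at time $t$ are those of $j(\varphi_{\beta(T-t)}a)$.
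\item[(iii)] For every $a\in\mc M$, the gains of $j(\varphi_{-\beta t}a)$, $t\ge0$, form a long-run equilibrium.
\item[(iv)] If $\delta$ is replaced by $0$, all solutions starting in that neighborhood converge exponentially to one stationary point.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: a polynomial field.} We may assume that $f$ is smooth. Embed $\mc M$ in an open hemisphere of some $\mathbb S^{n-1}$. Extend $f$ smoothly and subtract a large multiple of the gradient of the squared distance to $\mc M$. This makes $\mc M$ normally attracting. Cut off the extension and continue it as an odd tangent field on the sphere.

Approximate this field in $C^1$ by an odd polynomial map $H$, made homogeneous by inserting powers of $|Y|^2$. Put $h=|Y|^2H-\langle H,Y\rangle Y$. After further multiplication by powers of $|Y|^2$, the degree of $h$ is $2m+1$ with $m\ge3$ odd. By persistence, $h$ has a normally attracting manifold $\mc M_1\subset\mathbb S^{n-1}$ that is as $C^1$-close to $\mc M$ as we wish.

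\emph{Step 2: a cubic field.} Let $C_0$ be given by Lemma~\ref{lem:lift}, and put $C(\xi)=C_0(\xi)-\kappa|\xi|^2\xi$. The field
\begin{equation}\label{eq:target}
\kappa\zeta+C(\zeta)=C_0(\zeta)+\kappa(1-|\zeta|^2)\zeta
\end{equation}
leaves $\mc V$ invariant and equals the push-forward of $h$ there. Its linearization on the normal quotient of $\mc V$ is triangular, with radial rate $-2\kappa$ and angular rate at most $-\kappa$. For large $\kappa$, the image of $\mc M_1$ is therefore normally attracting in $\R^d$.

\emph{Step 3: the consistency equations.} Let $\mathfrak G_\varepsilon$ be given by Proposition~\ref{prop:cubic} for this $C$. Take a $C^5$ center manifold of \eqref{eq:cons} at $\Pi^*$, with parameter $\varepsilon$, and use $\xi=\ell p$ as a coordinate on it. By Proposition~\ref{prop:cubic}(ii), at $\varepsilon=0$ it satisfies $p=\iota\xi+\iota_2(\xi)+O(|\xi|^3)$. For all small $\varepsilon$, we have $p=0$ at $\xi=0$. The reduced equation is thus
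\[\xi'=\varepsilon\xi+\ell\mc B(p,p)=\varepsilon\xi+C(\xi)+O\big(|\xi|^4+|\varepsilon||\xi|^2\big),\]
and the $\xi$-derivative of the remainder is $O(|\xi|^3+|\varepsilon||\xi|)$.

For $\varepsilon>0$, put $\beta=\varepsilon/\kappa$ and $\xi=\sqrt\beta\,\zeta$, and use $\beta\tau$ as time. The reduced field becomes \eqref{eq:target} plus a term that is $O(\sqrt\varepsilon)$ in $C^1$ on bounded sets. For small $\varepsilon$, persistence gives a copy of $\mc M$ that is normally attracting within the center manifold and lies at distance $O(\sqrt\varepsilon)$ from $\Pi^*$. Its tangential rates are $O(\varepsilon)$, while the directions transverse to the center manifold contract at a fixed rate. So it is normally attracting in $\mc P$. On the center manifold, $\bar G=-y^1$ has derivative $-U$ at $\xi=0$, $\varepsilon=0$. Hence $\bar G$ is an embedding on our copy of $\mc M$.

\emph{Step 4: nearby systems and finite populations.} Fix such an $\varepsilon$. The right side of \eqref{eq:cons} is polynomial in $(\Pi,\mathfrak G,1/N_1,\dots,1/N_K)$. Another application of persistence gives $\mc O$, $N_*$ and the invariant manifold in (i).

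To identify its flow, compose the following fixed smooth maps: $\Pi\mapsto\zeta$, the nearest-point projection onto $\mc V$, the inverse of $Y\mapsto Y^{\otimes m}$, and the nearest-point projection onto $\mc M$. Call the result $\pi$. It restricts to a diffeomorphism from the invariant manifold onto $\mc M$, and we let $j$ be the inverse. If $\mc F$ is the right side of \eqref{eq:cons}, then $\tilde f=\beta^{-1}(D\pi\,\mc F)\circ j$. This formula involves no derivative of $j$. So $\tilde f$ is $C^1$, and each of the three perturbations above changes it arbitrarily little in $C^1$. Thus $\tilde f\in\mc U$.

\emph{Step 5: equilibria.} For $\mathfrak G_0$ at $\Pi^*$, the matrices
\[\bA_k,\qquad \bA_k^c=\bA_k-\bB_k\bB_k\T\Pi_k,\qquad \bA_k^c+S_k\Pi_k\]
are block triangular and Hurwitz. If $\varepsilon$ and $\mc O$ are small and $N_*$ is large, they stay close to these constant matrices along every orbit in $j(\mc M)$. They are then uniformly exponentially stable, in either parametrization of time. Write \eqref{eq:cons} as
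\[\Pi_k'=\Pi_k\bA_k^c+(\bA_k^c)\T\Pi_k+\big(\bQ_k+\Pi_k(\bB_k\bB_k\T+S_k)\Pi_k\big).\]
Orbits in $j(\mc M)$ are bounded for all $\tau\in\R$, and the last bracket is positive semidefinite. Variation of constants from $\tau=-\infty$ gives $\Pi_k\ge0$, which completes (i). Proposition~\ref{prop:nash} gives (ii), and Lemma~\ref{lem:verif}(ii) gives (iii). Finally, convergence to a hyperbolic sink is an open condition on the initial point and the vector field. So (iv) follows from Lemma~\ref{lem:neutral}, provided $\varepsilon$, $\mc O$, $1/N_*$ and the neighborhood in (i) were taken small enough.
\end{proof}

The set $\mc O$ contains an open set of fully coupled systems, with a controlled major agent, nondegenerate noises and positive definite running weights. The conclusions therefore do not depend on the special form \eqref{eq:model}.

\begin{corollary}\label{cor}
Each of the following occurs on a nonempty open set of systems, both for the infinite population and whenever all $N_k$ are sufficiently large.
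\begin{itemize}
\item[(i)] There are at least a prescribed finite number of distinct stationary long-run equilibria, each locally attracting for \eqref{eq:cons}.
\item[(ii)] There is a nonconstant periodic long-run equilibrium, given by an attracting limit cycle of \eqref{eq:cons}.
\item[(iii)] Equation \eqref{eq:cons} has a transitive attractor of positive topological entropy. There are infinitely many periodic and uncountably many aperiodic long-run equilibria.
\end{itemize}
In cases (ii) and (iii), for all terminal weights near the attractor, the equilibrium gains at time $0$ remain bounded but have no limit as $T\to\infty$.
\end{corollary}

\begin{proof}
For (i), take a field on the circle with sufficiently many hyperbolic sinks. For (ii), take a nowhere vanishing field on the circle. For (iii), take the geodesic flow of a closed hyperbolic surface. Every $C^1$-close flow is a transitive Anosov flow, with positive entropy and infinitely many periodic orbits \cite{KH}. Different points of $\mc M$ give different gains, because $\bar G$ is injective on $j(\mc M)$. For the same reason, convergence of the gains would force $\Pi(\tau)$ to converge to a stationary point of $j(\mc M)$. There is none in cases (ii) and (iii).
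\end{proof}

\section{Solvability of the Consistency Equations on All Horizons}\label{sec:undec}

Theorem~\ref{thm:univ} is approximate, so it cannot directly carry out an unbounded computation. We now take $\varepsilon=0$ and let the solution approach $\Pi^*$, so that the relative error in the cubic model decays. We also need a computation that tolerates the errors made along the way.

Let $\mc H\subset\mathbb N$ be recursively enumerable. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there is an integer polynomial $\mc D$ such that $\nu\in\mc H$ if and only if $\mc D(\nu,n_1,\dots,n_q)=0$ for some integers $n_1,\dots,n_q$.

\begin{lemma}\label{lem:search}
There are an odd $m\ge3$, an integer $\mathsf p$, a number $\epsilon_0>0$, and a polynomial field $g$ with rational coefficients, in variables $a=(\tilde a,Z)$, such that $g-Z^{2m-1}e_Z$ has degree at most $2m-3$. There are also rational points $a_\nu$, affine in $\nu$, with the following property. If
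\begin{equation}\label{eq:pert}
a(0)=a_\nu,\qquad |da/dt-g(a)|\le\epsilon_0e^{-t}(1+|a|)^{-\mathsf p}\quad\text{on }[0,t_*),
\end{equation}
then $Z>0$ and $\tilde a$ is bounded on bounded time intervals. Moreover, $Z<1/2$ throughout if $\nu\notin\mc H$, and $t_*<\infty$ if $\nu\in\mc H$.
\end{lemma}

\begin{proof}
\emph{Step 1: the field.} A dot denotes the derivative along the unperturbed field. Let $J$ be a large integer, let $L=2J+3$, and let $p_0,\dots,p_{q+1}$ be distinct primes. We start with the variables
\begin{gather*}
\dot{\tilde\nu}=0,\qquad \dot\theta=1,\qquad \ddot b=-b,\qquad \ddot s_j=-p_js_j\quad(0\le j\le q+1),\\
\dot R=-R^2\big(2L\theta^{2L-1}b^2+2\theta^{2L}b\dot b\big).
\end{gather*}
Initially, $\tilde\nu=\nu$, $\theta$ is a large integer $\theta_0$, $b=s_j=1$, $\dot b=\dot s_j=0$, and $R=1/(2+\theta_0^{2L})$. Define the polynomials
\[X_j=\theta Rs_j,\qquad X=(X_0,\dots,X_q),\qquad \phi_j=X_{q+1}X_j\ \ (j\le q),\qquad \phi_{q+1}=X_{q+1}.\]
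Add complex variables with $\dot z_j=i\dot\phi_jz_j-(z_j-1)$ and $z_j(0)=1$. Put $W=J(1+|X|^2)^J$ and
\[\Psi=(X_{q+1}-6)^2+16(X_0-\tilde\nu)^2+16\,\mc D(X)^2+W^2\sum_j|z_j-1|^2 .\]
Finally, for a sufficiently large odd $m$, let
\[\dot Z=Z^{2m-1}+\theta^L(1+Z^2-\Psi Z),\qquad Z(0)=\tfrac14 .\]
The point $X$ stays near $0$ except during short excursions. Between excursions, the term $-(z_j-1)$ removes the accumulated error in $z_j$.

\emph{Step 2: estimates under \eqref{eq:pert}.} Constants in this step do not depend on $\nu$ or $\theta_0$. We have $|\tilde\nu-\nu|\le\epsilon_0$ and $|\theta-\theta_0-t|\le\epsilon_0$. Each oscillator is within $O(\epsilon_0e^{-t})$ of an exact oscillation of amplitude $1+O(\epsilon_0)$. For large $\mathsf p$, the true derivatives of $\phi_j$, $z_j$ and $\theta^{2L}b^2$ differ from the dotted ones by $O(\epsilon_0e^{-t}\theta^{-L})$. While $1/R-\theta^{2L}b^2$ lies in $[1,3]$, its derivative is $O(\epsilon_0e^{-t})$. So, for small $\epsilon_0$,
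\begin{equation}\label{eq:R}
1\le 1/R-\theta^{2L}b^2\le3\quad\text{throughout}.
\end{equation}
It follows that $|X_j|\le c\theta$ and $|\phi_j|\le c\theta^2/(1+\theta^{2L}b^2)$. Since $|db/dt|\ge1/2$ when $|b|\le1/2$, the integral of $|\phi_j|$ over a unit time interval is at most $c\theta^{2-L}$.

The difference $\Delta_j=z_j-e^{i\phi_j}$ satisfies
\[d\Delta_j/dt=(i\dot\phi_j-1)\Delta_j+(1-e^{i\phi_j})+O(\theta^{-L}),\qquad |\Delta_j(0)|\le c\theta_0^{2-2L}.\]
Therefore $|\Delta_j|\le c\theta^{2-L}$. Thus $W|\Delta_j|\le c/\theta\le1$ for large $\theta_0$. These estimates bound $\tilde a$ on bounded intervals. Also $Z>0$, since $dZ/dt>0$ at $Z=0$.

\emph{Step 3: the case $\nu\notin\mc H$.} Suppose that $\Psi<4$ at some time. Then $|e^{i\phi_j}-1|\le3/W$, so each $\phi_j$ is within $5/W$ of $2\pi\mathbb Z$. As $4<X_{q+1}<8$, we get $|X_{q+1}-2\pi|\le5/W$. Hence there are integers $n_j$ with $|X_j-n_j|\le(1+|X|)/W$ for $j\le q$.

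If $J$ is large, depending only on $\mc D$, this implies $|X_0-n_0|<1/4$ and $|\mc D(X)-\mc D(n)|<1/2$. But $\Psi<4$ also gives $|X_0-\tilde\nu|<1/2$ and $|\mc D(X)|<1/2$. So $n_0=\nu$ and $\mc D(n)=0$, a contradiction. Thus $\Psi\ge4$ at all times. At $Z=1/2$ we then have $dZ/dt\le\frac18-\frac34+\epsilon_0<0$, so $Z<1/2$.

\emph{Step 4: the case $\nu\in\mc H$.} Suppose that $t_*=\infty$. Let $\mc D(n)=0$ with $n_0=\nu$, and put $X^*=(n,2\pi)$. We have $\Delta_j\to0$ and $(2\pi-6)^2+16\epsilon_0^2<1/2$. So $\Psi\le1$ at all late times at which $(X,X_{q+1})$ lies in a fixed small neighborhood of $X^*$.

Put $\psi=\theta^{L-1/2}b$. By \eqref{eq:R}, $X_j=s_j/(\psi^2+O(1/\theta))$. Fix $\psi_*>0$ with $\psi_*^2|X^*|<1/2$. The zeros of $b$ are $t_0+l\pi+o(1)$, and the numbers $1,\sqrt{p_0},\dots,\sqrt{p_{q+1}}$ are rationally independent. By Kronecker's theorem, there are arbitrarily late zeros at which $(s_j)_j$ is arbitrarily close to $\psi_*^2X^*$.

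Within time $o(1)$ after such a zero, $|\psi|$ crosses a fixed small interval around $\psi_*$, and $\Psi\le1$ during the crossing. Since $|d\psi/dt|\le c\theta^{L-1/2}$, the crossing lasts at least $c\theta^{1/2-L}$. During it, $dZ/dt\ge\theta^L(1+Z^2)/4$. Hence $\arctan Z$ increases by at least $c\theta^{1/2}$, which is impossible for large $\theta$.
\end{proof}

\begin{lemma}\label{lem:escape}
There is a homogeneous cubic field $C$ with rational coefficients and the following property. Let $c_*>0$, let $r_*>0$ be sufficiently small, and let $0<\rho<r_*$. There is a computable sequence of rational points $\xi_\nu$, with $0<|\xi_\nu|\le\rho$, such that any curve with
\begin{equation}\label{eq:approx}
\xi(0)=\xi_\nu,\qquad |\xi'-C(\xi)|\le c_*|\xi|^4\quad\text{as long as }|\xi|\le r_*
\end{equation}
stays in $\{|\xi|\le\rho\}$ if $\nu\notin\mc H$, and reaches $|\xi|=r_*$ in finite time if $\nu\in\mc H$.
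\end{lemma}

\begin{proof}
\emph{Step 1: the field.} Take $g$ from Lemma~\ref{lem:search}, and write $Y=(Y_0,Y_0a)$. Let $H(Y)=(0,Y_0^{2m-1}g(a))$, which is a homogeneous polynomial of degree $2m-1$, and let $h=|Y|^2H-\langle H,Y\rangle Y$. On the unit sphere, the equation $dY/ds=h(Y)$ gives
\[da/ds=Y_0^{2m-2}g(a),\qquad |h_0(Y)|\le c_h|Y_0|\]
for a constant $c_h$. At the two poles $\pm e_Z$, the linearization of $h$ on the sphere is $-I$. Let $\mc C_\vartheta$ be the union of the two closed caps of radius $\vartheta$ around them. Fix $\vartheta$ so small that, on $\mc C_\vartheta$, we have $|Y_Z|>1/2$ and the distance to the pole decays at exponential rate at least $1/2$.

Fix $\kappa\ge1+(2m+\mathsf p)c_h$ and take $C_0$ from Lemma~\ref{lem:lift}. The quadratic form $\mathsf q(\xi)=L_1(\xi_{Z\cdots Z}^2-\gamma|\xi|^2)$ equals $L_1(Y_Z^{2m}-\gamma)$ on $\mc V$. Choose rational $\gamma$ and $L_1$ so that this value is at least $2$ on $\mc C_{\vartheta/2}$ and at most $-\kappa-1$ outside $\mc C_\vartheta$. Put $C=C_0+\mathsf q(\xi)\xi$.

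\emph{Step 2: polar coordinates.} Along a curve \eqref{eq:approx}, put $r=|\xi|$ and $ds=r^2d\tau$. While $r\le r_*$, both $(r^{-2})'$ and $d\log r/ds$ are bounded. So $r$ does not vanish, and $s\to\infty$ if and only if $\tau\to\infty$. Let $Y^{\otimes m}$ be the point of $\mc V$ nearest to $\xi/r$, at distance $\varrho$. In a tube around $\mc V$,
\begin{equation}\label{eq:polar}
\frac{d\varrho}{ds}\le-(\kappa+1)\varrho+cr,\qquad
\Big|\frac{dY}{ds}-h(Y)\Big|+\Big|\frac{d\log r}{ds}-\mathsf q(Y^{\otimes m})\Big|\le c(\varrho+r).
\end{equation}
For a small rational $\epsilon_1>0$, we take
\[\xi_\nu=\epsilon_1(1+\nu)^{-3m-\mathsf p}\,(1,a_\nu)^{\otimes m}.\]
Then $\varrho(0)=0$ and $r(0)\le c\,\epsilon_1Y_0(0)^{2m+\mathsf p}\le\rho$.

By \eqref{eq:polar}, $\varrho\le cr_*$ while $r\le r_*$. For small $r_*$, the curve therefore stays in the tube, and the last error in \eqref{eq:polar} is at most $\min(1,\vartheta/8)$. If $Y$ ever meets $\mc C_\vartheta$, it stays there, enters $\mc C_{\vartheta/2}$ within a bounded $s$-time, and remains in it. Then $r$ grows until it reaches $r_*$.

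\emph{Step 3: before $Y$ meets $\mc C_\vartheta$.} During this time, $r\le r(0)e^{-\kappa s}$, and hence $\varrho\le c\,r(0)e^{-\kappa s}$. For small $\epsilon_1$, Gr\"onwall's inequality gives $Y_0(s)\ge\frac12Y_0(0)e^{-c_hs}$. In the time $t=\int Y_0^{2m-2}ds\le s$, we have
\[|da/dt-g(a)|\le c\,r(0)e^{-\kappa s}Y_0^{-2m},\qquad 1+|a|\le2/Y_0 .\]
By the choice of $\kappa$, condition \eqref{eq:pert} holds if $\epsilon_1$ is small, independently of $\nu$.

If $\nu\notin\mc H$, then $0<Y_Z<1/2$. So $Y$ never meets $\mc C_\vartheta$, and $r$ decreases. Now let $\nu\in\mc H$, and suppose that $Y$ never meets $\mc C_\vartheta$. Then $t_*=\int_0^\infty Y_0^{2m-2}ds$ is finite, so $\liminf Y_0=0$ and $a$ is unbounded on $[0,t_*)$. Only $Z$ can be unbounded. Hence $Y$ accumulates at $e_Z$, a contradiction.
\end{proof}

\begin{theorem}[Undecidability]\label{thm:undec}
For every recursively enumerable set $\mc H$, there are one infinite-population system with rational coefficients and $\delta=1$, and a computable sequence of rational terminal weights $\bG^\nu\ge0$, such that:
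\begin{itemize}
\item[(i)] if $\nu\notin\mc H$, then \eqref{eq:cons} is solvable, and a linear equilibrium exists, on every horizon;
\item[(ii)] if $\nu\in\mc H$, then both fail on all sufficiently long horizons;
\item[(iii)] with $\delta=0$, \eqref{eq:cons} is solvable on every horizon for every $\nu$.
\end{itemize}
In particular, no algorithm decides solvability on all horizons from the terminal weights, for the system associated with the halting set.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:cubic}, with $\varepsilon=0$, to the field $C$ of Lemma~\ref{lem:escape}. Write $p=\iota\xi+\iota_2(\xi)+\chi$, with $\xi=\ell p$ and $\chi\in\ker\ell$. Then
\[\xi'=C(\xi)+O\big(|\xi|^4+|\xi||\chi|+|\chi|^2\big),\qquad
\chi'=\mc L_0\chi+O\big(|\xi|^3+|\xi||\chi|+|\chi|^2\big).\]
Use a Euclidean norm on $\ker\ell$ in which $\mc L_0$ is strictly dissipative. Take $L_2$ large and then $r_*$ small. On the surface $|\chi|=L_2|\xi|^3$ with $0<|\xi|\le r_*$, we have $|\chi|'\le-|\xi|^3$, whereas $(|\xi|^3)'=O(|\xi|^5)$. So a solution with $\chi(0)=0$ keeps $|\chi|\le L_2|\xi|^3$ while $|\xi|\le r_*$. It therefore satisfies the inequality in \eqref{eq:approx}.

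Decrease $r_*$ so that Lemma~\ref{lem:escape} applies and so that, in this region, the cores are positive definite, $\bar A$ is uniformly exponentially stable, and $|\bar G|$ is comparable to $|\xi|$. For some $\rho\le r_*/2$ to be chosen, give the minor agents the terminal cores $\Pi^*+\iota\xi_\nu+\iota_2(\xi_\nu)$, with zero idle entries. Give the major agent the weights $\bQ_0[X^0]=\lambda_0|\mu|^2$ and $\bG_0=0$. Since $B_0=0$, this does not affect the minor agents' equations, and $u^0=0$ is a best response.

Suppose that the minor agents' equations are solvable on $[0,T]$. Let $\mc K_T$ be the $L^2[0,T]$ operator that maps an input $\omega$ to $\mu$ through
\[\dot x^0=-2x^0+\omega,\qquad \dot\mu=\bar A\mu+\bar Gx^0,\qquad x^0(0)=0,\quad\mu(0)=0,\]
with the coefficients evaluated at $\tau=T-t$. By \eqref{eq:gauss} and Proposition~\ref{prop:nash}, a linear equilibrium exists if and only if $\lambda_0\|\mc K_T\|^2<1$.

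If $\nu\notin\mc H$, then $|\xi|\le\rho$ for all $\tau$. The minor agents' equations are then globally solvable, and $\|\mc K_T\|\le c_2\rho$ for all $T$.

If $\nu\in\mc H$, let $T_\nu$ be the first time at which $|\xi|=r_*$. For small $r_*$, we have $T_\nu\ge1$. Take $T=T_\nu$. At $t=0$, we have $|\bar G|\ge cr_*$, and the coefficients have bounded derivatives. The input $\omega=\mathbf 1_{[0,1]}$ gives $\mu(t)=\frac12t^2\bar G|_{t=0}+O(t^3)$. Hence $\|\mc K_{T_\nu}\|\ge c_3>0$.

The constants $c_2$ and $c_3$ do not depend on $\nu$ or $\rho$. Choose a rational $\lambda_0>c_3^{-2}$, and then choose $\rho$ with $\lambda_0c_2^2\rho^2<1$. This proves (i), and it proves (ii) at $T=T_\nu$. As \eqref{eq:cons} is autonomous, failure on one horizon implies failure on all longer ones. For (iii), take $\rho$ small enough that the terminal cores lie in the basin given by Lemma~\ref{lem:neutral}. When $\delta=0$, all remaining entries solve linear equations.
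\end{proof}

\begin{remark}[Fixed horizons]
On a given horizon, a solution that exists can be certified by numerical integration. Theorem~\ref{thm:undec} shows that such tests cannot be extrapolated. For the halting set, no computable function of $\nu$ bounds the breakdown horizon over those $\nu$ for which it is finite. Otherwise, certifying solvability beyond that bound would enumerate the complement of the halting set.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have shown that risk sensitivity, combined with the noise of a major agent, makes the consistency equations of LQG MFGs dynamically universal. Up to a small $C^1$ error and a change of speed, any flow on a closed manifold describes the linear equilibria of an open set of games, including their large finite-population versions. The same mechanism makes solvability on all horizons undecidable. General results on the long-horizon behavior of these games therefore need assumptions beyond convexity and the good behavior of the risk-neutral game. Our construction uses many types of minor agents, and we do not know whether one type suffices.

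\begin{thebibliography}{99}\small
\bibitem{BSYY} A. Bensoussan, K. C. J. Sung, S. C. P. Yam, S. P. Yung, Linear-quadratic mean field games, J. Optim. Theory Appl. 169 (2016).
\bibitem{BM} M. Boldrin, L. Montrucchio, On the indeterminacy of capital accumulation paths, J. Econom. Theory 40 (1986).
\bibitem{Carr} J. Carr, Applications of Centre Manifold Theory, Springer, 1981.
\bibitem{CH} T. Chen, M. Huang, Risk-sensitive linear-quadratic-Gaussian graphon mean-field games, arXiv:2604.23313.
\bibitem{Cirant} M. Cirant, On the existence of oscillating solutions in non-monotone mean-field games, J. Differential Equations 266 (2019).
\bibitem{Duncan} T. E. Duncan, Linear-exponential-quadratic Gaussian control, IEEE Trans. Automat. Control 58 (2013).
\bibitem{Fenichel} N. Fenichel, Persistence and smoothness of invariant manifolds for flows, Indiana Univ. Math. J. 21 (1971).
\bibitem{FJC} D. Firoozi, S. Jaimungal, P. E. Caines, Convex analysis for LQG systems with applications to major-minor LQG mean-field game systems, Systems Control Lett. 142 (2020).
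\bibitem{GBC} D. S. Gra\c{c}a, J. Buescu, M. L. Campagnolo, Boundedness of the domain of definition is undecidable for polynomial ODEs, Electron. Notes Theor. Comput. Sci. 202 (2008).
\bibitem{HPS} M. W. Hirsch, C. C. Pugh, M. Shub, Invariant Manifolds, Lecture Notes in Math. 583, Springer, 1977.
\bibitem{Huang} M. Huang, Large-population LQG games involving a major player: the Nash certainty equivalence principle, SIAM J. Control Optim. 48 (2010).
\bibitem{HMC} M. Huang, R. P. Malham\'e, P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, Commun. Inf. Syst. 6 (2006).
\bibitem{HZ} M. Huang, M. Zhou, Linear quadratic mean field games: asymptotic solvability and relation to the fixed point approach, IEEE Trans. Automat. Control 65 (2020).
\bibitem{Jacobson} D. H. Jacobson, Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games, IEEE Trans. Automat. Control 18 (1973).
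\bibitem{KH} A. Katok, B. Hasselblatt, Introduction to the Modern Theory of Dynamical Systems, Cambridge University Press, 1995.
\bibitem{Korda} M. Korda, Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058.
\bibitem{LL} J.-M. Lasry, P.-L. Lions, Mean field games, Jpn. J. Math. 2 (2007).
\bibitem{LFB} H. Liu, D. Firoozi, M. Breton, LQG risk-sensitive single-agent and major-minor mean-field game systems: a variational framework, arXiv:2305.15364.
\bibitem{MH} Y. Ma, M. Huang, Linear quadratic mean field games with a major player: the multi-scale approach, Automatica 113 (2020).
\bibitem{Mat} Yu. V. Matiyasevich, Hilbert's Tenth Problem, MIT Press, 1993.
\bibitem{MS} K. Metaxas, T. P. Sapsis, Risk-sensitive learning in population games under extreme events: bifurcations and chaotic dynamics, arXiv:2606.29967.
\bibitem{MB} J. Moon, T. Ba\c{s}ar, Linear quadratic risk-sensitive and robust mean field games, IEEE Trans. Automat. Control 62 (2017).
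\bibitem{Polacik} P. Pol\'a\v{c}ik, High-dimensional $\omega$-limit sets and chaos in scalar parabolic equations, J. Differential Equations 119 (1995).
\bibitem{RF} X. Y. Ren, D. Firoozi, Risk-sensitive mean field games with common noise: a theoretical study with applications to interbank markets, arXiv:2403.03915.
\bibitem{Richardson} D. Richardson, Some undecidable problems involving elementary functions of a real variable, J. Symbolic Logic 33 (1968).
\bibitem{SHK} G. Salizzoni, S. Hall, M. Kamgarpour, Bridging finite and infinite-horizon Nash equilibria in linear quadratic games, arXiv:2508.20675.
\bibitem{SHNK} G. Salizzoni, S. Hall, B. Nortmann, M. Kamgarpour, Stability and equilibrium selection in receding horizon linear-quadratic games, arXiv:2612.03437.
\bibitem{Shayman} M. A. Shayman, Phase portrait of the matrix Riccati equation, SIAM J. Control Optim. 24 (1986).
\bibitem{SLL} I. O. Shevchenko, J. Liu, X. Liu, Global asymptotic stability of homogeneous polynomial vector fields is undecidable, arXiv:2610.12434.
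\bibitem{Tao} T. Tao, On the universality of potential well dynamics, Dyn. Partial Differ. Equ. 14 (2017).
\bibitem{TZB} H. Tembine, Q. Zhu, T. Ba\c{s}ar, Risk-sensitive mean-field games, IEEE Trans. Automat. Control 59 (2014).
\bibitem{WH} Y. Wang, M. Huang, Risk-sensitive linear-quadratic mean-field games: asymptotic solvability and decentralized $O(1/N)$-Nash equilibria, J. Syst. Sci. Complex. 38 (2025).
\end{thebibliography}

\end{document}
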